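# Who Abandons a Currency? Corner Equilibria in Trade Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the currency choice game of Kikuchi and Pham (2025), for given commitments of issuers, when countries may stop using a currency. Suppose that users agree on the ranking of $T$ currencies by liquidity. Then, on every trade network, there is an equilibrium assembled from $T-1$ independent two-currency games. It is the most concentrated and the least costly equilibrium for every user, and it is the only one exactly when the game between the top two currencies has only one. If users also face the same liquidity, they abandon currencies in this equilibrium in a fixed order, given by a Gittins index. If users disagree on the ranking, more liquidity can reduce a currency's total usage. For a liquidity gain that is equal across users, this is impossible when the risk parameter is at least $(1+\sqrt2)/2$ times the largest weighted out-degree. The constant is sharp for every $T\ge3$.

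**Keywords:** currency area; trade network; corner solution; Gittins index; law of demand

**JEL Classification:** C72; D85; E42; F33.

## 1 Introduction

An international currency does not lose its users all at once. Sterling remained in use within the sterling area long after much of the world had moved to the dollar. Today, too, the dollar is used almost everywhere, while its rivals are used by some countries and hardly at all by others. A theory of dominant currencies should therefore explain where each currency is used, as well as how much.

Kikuchi and Pham (2025) model countries that divide their trade settlement among several currencies. Each country weighs exchange rate risk against liquidity and the benefit of matching its partners. They find that countries with higher Katz-Bonacich centrality choose more concentrated allocations. Their analysis assumes that risk is so large that nonnegativity constraints do not bind. In effect, every country uses every currency on offer, and a currency disappears only if its issuer stays out.

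Which countries abandon a currency as it falls behind, and in what order? To answer this question, we remove the assumption on risk and solve the users' game with all its constraints. The number of possible patterns of use is exponential, and equilibrium need not be unique. Our main tool is a change of variables. We measure each currency by its *shortfall*, the total amount by which other currencies exceed it. In these variables, a best response simply truncates each coordinate.

Suppose first that users agree on the ranking of currencies by liquidity. For every directed network and every positive level of risk, we construct an equilibrium from $T-1$ separate two-currency games. Every user weakly prefers it to all other equilibria, including those in which regions coordinate on different currencies. Equilibrium is unique if and only if it is unique when only the top two currencies are available.

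If users also face the same liquidity, each country has a single index. In the equilibrium we construct, it uses a rival of the top currency exactly when that rival's liquidity shortfall is below the index. The index has the form introduced by Gittins (1979). When Katz-Bonacich centrality is defined, centrality per unit of trade identifies the first country to leave. The centrality ranking puts no restriction on the order of the others.

When home bias leads users to rank currencies differently, an issuer can lose usage by providing more liquidity, even though equilibrium is unique and all network effects are positive. We find the exact bound on the strength of links that rules this out.

Our work is closest to Kikuchi and Pham (2025), who solve the interior case for any number of currencies, and Belhaj and Deroïan (2014), who study the division of a fixed resource between two activities. Two-activity games are linear systems with saturation, as in Eisenberg and Noe (2001) and Massai et al. (2022). For one bounded activity, Belhaj et al. (2014) already show that the link between centrality and action found by Ballester et al. (2006) can break. We use these scalar games as building blocks.

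For several activities, Chen et al. (2018) treat unconstrained choices, and Zenou and Zhou (2026) study shocks and targeting under a budget, with a different network for each activity. Parise and Ozdaglar (2019) give sufficient conditions for uniqueness and a sensitivity formula under general constraints. Sonin et al. (2026) obtain nested supports in an allocation game with congestion and no network. Apt et al. (2013) find paradoxes from enlarging choice sets in discrete adoption games. To our knowledge, the reduction to two-currency games, the resulting exact uniqueness criterion, the index characterization and the sharp bound are new.

Some of our tools come from elsewhere. The shortfall is, up to scale, the relative deprivation of Yitzhaki (1979), who related it to the Gini coefficient. Its inversion uses the algebra of serial cost sharing (Moulin and Shenker, 1992). Our welfare result parallels that of Milgrom and Roberts (1990) for supermodular games.

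Section 2 states the model, and Section 3 constructs the equilibrium. Section 4 studies welfare, uniqueness, abandonment and integration. Section 5 turns to home bias, and Section 6 concludes. All proofs are in the Appendix.

## 2 A $T$-currency problem

There are users $N=\{1,\dots,n\}$ and available currencies $E=\{1,\dots,T\}$, with $T\ge2$. The trade network $\boldsymbol w=[w_{ij}]$ is a nonnegative matrix with zero diagonal and spectral radius $r(\boldsymbol w)$. It need not be symmetric.

Issuer $p$ has chosen a commitment $e_p$, which gives user $i$ the liquidity $f_{ip}=f_{ip}(e_p)$. We take commitments as given and write $f_i=(f_{i1},\dots,f_{iT})$.

User $i$ settles $m_i>0$ units of trade. It chooses an *allocation* $x_i=(x_{i1},\dots,x_{iT})\ge0$ with $\sum_px_{ip}=m_i$ to minimize

$$
V_i(x)=\sum_{p\in E}\Big[\frac\beta2x_{ip}^2-\sum_{j\in N}w_{ij}x_{ip}x_{jp}-f_{ip}x_{ip}\Big].\tag{1}
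$$

The parameter $\beta>0$ measures perceived exchange rate risk. This is the users' stage of Kikuchi and Pham (2025, Section 5), without their lower bound on $\beta$. An *equilibrium* is a Nash equilibrium of this game. User $i$ *uses* currency $p$ if $x_{ip}>0$.

**Definition 1.** The users have a *common ranking* if $f_{i1}\ge\dots\ge f_{iT}$ for all $i$. They have *common liquidity* if, in addition, $f_i$ is the same vector $f$ for all $i$.

A common ranking lets the size of liquidity differences vary freely across users. The symmetric users of Kikuchi and Pham have common liquidity after any commitments, once currencies are relabeled.

**Definition 2.** An allocation is *at least as concentrated* as another with the same total if, for every $s$, the sum of its $s$ largest entries is at least as large.

This is the majorization order. It implies a weakly higher Gini coefficient $G_i=\sum_{p,q}|x_{ip}-x_{iq}|/(2Tm_i)$.

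## 3 The equilibrium

### 3.1 Best responses

Write $a_+=\max\{a,0\}$. Let $\Pi_m$ be the Euclidean projection onto allocations with total $m$. Thus $\Pi_m(y)_p=(y_p-\lambda)_+$, where $\lambda$ makes the entries sum to $m$. Completing the square in (1) shows that $x$ is an equilibrium if and only if

$$
x_i=\Pi_{m_i}(y_i),\qquad y_i=\frac1\beta\Big(f_i+\sum_jw_{ij}x_j\Big),\qquad i\in N.\tag{2}
$$

An equilibrium exists by Brouwer's theorem. If $\beta>r(\boldsymbol w)$, it is unique and continuous in liquidity, by a standard argument. Take equilibria $x,x'$ for liquidities $f,f'$, and put $a_i=\|x_i-x_i'\|$ and $b_i=\|f_i-f_i'\|$. Projections are nonexpansive, so $\beta a\le b+\boldsymbol wa$, and hence $a\le(\beta\mathbb I-\boldsymbol w)^{-1}b$.

### 3.2 Two currencies

With two currencies, let $g_i=f_{i1}-f_{i2}$ and $d_i=x_{i1}-x_{i2}$. Then (2) becomes $d=\Phi_g(d)$, where

$$
\Phi_g(d)_i=\max\Big\{-m_i,\ \min\Big\{m_i,\ \frac1\beta\Big(g_i+\sum_jw_{ij}d_j\Big)\Big\}\Big\}.\tag{3}
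$$

This map is increasing on the box $\prod_i[-m_i,m_i]$. By Tarski (1955), it has a least fixed point $\underline d(g)$ and a greatest fixed point $\bar d(g)$. Moreover, for $z$ in the box,

$$
z\le\Phi_g(z)\ \Rightarrow\ z\le\bar d(g),\qquad z\ge\Phi_g(z)\ \Rightarrow\ z\ge\underline d(g).\tag{4}
$$

Let $\boldsymbol w_S$ be the restriction of $\boldsymbol w$ to a nonempty set $S\subseteq N$. Call $S$ *admissible* if $r(\boldsymbol w_S)<\beta$. We record some elementary properties.

**Lemma 1.** *Let $g\ge0$.*

*(i) The vector $\bar d(g)$ is nonnegative and nondecreasing in $g$ and $\boldsymbol w$. Every fixed point $d$ of $\Phi_g$ satisfies $|d_i|\le\bar d_i(g)$ for all $i$.*

*(ii) The set $\{i:\bar d_i(g)<m_i\}$ is empty or admissible.*

### 3.3 Many currencies

For $v\in\mathbb R^T$, define the *shortfall* of currency $p$ by

$$
L_p(v)=\sum_{q\in E}(v_q-v_p)_+.
$$

The function $L_p$ is subadditive and positively homogeneous. It is additive on *sorted* vectors, meaning those with $v_1\ge\dots\ge v_T$.

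**Lemma 2.** *(i) For all $y\in\mathbb R^T$, $m>0$ and $p\in E$,*

$$
L_p(\Pi_m(y))=\min\{m,L_p(y)\}.\tag{5}
$$

*(ii) Let $v$ be a sorted allocation with total $m$, and put $L_{T+1}(v)=m$. Then*

$$
v_p=\sum_{t=p}^T\frac{L_{t+1}(v)-L_t(v)}t,\qquad\sum_{p=1}^sv_p=\frac{sm}T+\sum_{t=s+1}^T\frac{s\,L_t(v)}{t(t-1)}.\tag{6}
$$

The budget ties the usage of each currency to that of all others. Lemma 2 says that it acts on shortfalls one at a time, and that shortfalls determine a sorted allocation. This separates the game. Let $g^t$ be the vector of liquidity shortfalls of currency $t$, with entries $g_i^t=L_t(f_i)$.

**Proposition 1.** *Suppose that users have a common ranking, and let $\beta>0$. Put $z_i^1=0$, $z_i^t=\bar d_i(g^t)$ for $2\le t\le T$, and $z_i^{T+1}=m_i$. Then*

$$
x_{ip}^*=\sum_{t=p}^T\frac{z_i^{t+1}-z_i^t}t\tag{7}
$$

*is an equilibrium. It is the limit of simultaneous best responses starting from exclusive use of currency 1. Each $x_i^*$ is sorted and has shortfalls $L_t(x_i^*)=z_i^t$. User $i$ uses currency $t$ if and only if $z_i^t<m_i$, and*

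$$
G_i=\frac1{Tm_i}\sum_{t=2}^Tz_i^t.\tag{8}
$$

To find out who uses currency $t$, we can thus replace all its rivals by a single currency whose advantage is the sum of the advantages of those ranked above $t$. Currencies ranked below $t$ play no role. When $\beta>r(\boldsymbol w)$ and no constraint binds, $z^t=(\beta\mathbb I-\boldsymbol w)^{-1}g^t$, and (8) reduces to the Gini formula of Kikuchi and Pham.

## 4 Theoretical results

### 4.1 The best equilibrium

When $\beta\le r(\boldsymbol w)$, there may be many equilibria. Users can coordinate on an illiquid currency, and different regions can coordinate on different currencies. The next result compares $x^*$ with all of these outcomes.

**Proposition 2.** *Suppose that users have a common ranking, and let $\beta>0$. For every equilibrium $x$ and every user $i$, the allocation $x_i^*$ is at least as concentrated as $x_i$, and $V_i(x^*)\le V_i(x)$.*

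Users therefore agree on which equilibrium is best, even on a directed network. Note that best responses do not preserve majorization. The vector $(1,1,-2)$ majorizes $(1,0,-1)$, yet $\Pi_1$ maps the first to $(\frac12,\frac12,0)$ and the second to $(1,0,0)$. The proof avoids this obstacle by comparing shortfalls.

### 4.2 The leader and the runner-up

Define the *lead* of currency 1 in a vector $v$ by $D(v)=v_1-\max_{q\ne1}v_q$. Under a common ranking, $g_i^2=f_{i1}-f_{i2}$. Hence the fixed points of $\Phi_{g^2}$ are the equilibria of the game with only currencies 1 and 2.

**Proposition 3.** *Suppose that users have a common ranking, and let $\beta>0$.*

*(i) Every equilibrium $x$ satisfies $\underline d_i(g^2)\le D(x_i)\le\bar d_i(g^2)$ for all $i$.*

*(ii) For every fixed point $d$ of $\Phi_{g^2}$, some equilibrium $x$ satisfies $D(x_i)=d_i$ for all $i$.*

*(iii) The $T$-currency game has a unique equilibrium if and only if the game with only currencies 1 and 2 has a unique equilibrium.*

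Weaker currencies can take market share from the leader. However many there are, they change neither its best nor its worst equilibrium lead in any country. This gives a reason to study a two-currency rivalry even when many currencies circulate: under a common ranking, that rivalry decides whether the leader can be overtaken.

### 4.3 The order of abandonment

Suppose now that users have common liquidity $f$, and write $\ell_p=L_p(f)$. Define the *resistance* of user $j$ by

$$
\rho_j=\beta m_j-\sum_{h\in N}w_{jh}m_h.
$$

By (3), this is the liquidity advantage at which $j$ gives up a rival currency once all its partners have done so.

For admissible $S$, let $A^S=(\mathbb I-\boldsymbol w_S/\beta)^{-1}$. The Katz-Bonacich centrality of $i\in S$ within $S$ is $\kappa_i^S=\sum_{j\in S}A_{ij}^S$. Set $\kappa_i^S=0$ for $i\notin S$. Singletons are admissible, so we can define the *index*

$$
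\theta_i=\max_{S\ni i,\ S\text{ admissible}}\ \frac{\sum_{j\in S}A_{ij}^S\,\rho_j}{\sum_{j\in S}A_{ij}^S}.\tag{9}
$$

The ratio is the average resistance met along payment paths that start at $i$ and stay in $S$. It does not depend on liquidity or on the number of currencies.

If every row of $\boldsymbol w/\beta$ sums to the same $\delta\in(0,1)$, then (9) is exactly the Gittins index of state $i$ for the Markov chain $\boldsymbol w/(\beta\delta)$, with rewards $\rho$ and discount factor $\delta$. Our proof uses the familiar device of calibrating this index by a charge per period (see Weber, 1992). The liquidity shortfall plays the role of the charge.

**Proposition 4.** *Suppose that users have common liquidity.*

*(i) Let $\beta>0$ and $p\ge2$. Then $x_{ip}^*>0$ if and only if $\ell_p<\theta_i$. In particular, currency $p$ has a user in $x^*$ if and only if $\ell_p<\max_j\rho_j$.*

*(ii) Let $\beta>r(\boldsymbol w)$. Then all indices are positive. Let $\tau_1<\dots<\tau_K$ be their distinct values, and put $S_k=\{j:\theta_j\ge\tau_k\}$ and $S_{K+1}=\emptyset$. The unique equilibrium is*

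$$
x_i^*=\frac1\beta\sum_{k=1}^K\big(\kappa_i^{S_k}-\kappa_i^{S_{k+1}}\big)\,\Pi_{\tau_k}(f),\tag{10}
$$

*and the coefficients are nonnegative. Each $x_{ip}^*$ is nondecreasing in the common liquidity of $p$ and nonincreasing in that of every other currency.*

Part (i) says that currency areas are nested, and that every rival of the leader loses its users in the same order. A country holds out if it is resistant itself, or if its payments lead into a group that is resistant on average.

Part (ii) gives demand in closed form, with all corners included. Each $\Pi_{\tau_k}(f)$ is the choice of an isolated user with volume $\tau_k$ and unit risk parameter. Issuers therefore face the same demand as they would from at most $n$ types of unconnected users. The network determines only the volumes and weights of these types.

We next compare the index with the usual centrality $\kappa_i=\kappa_i^N$.

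**Proposition 5.** *(i) If $\beta>r(\boldsymbol w)$, then $\min_i\theta_i=\min_i\beta m_i/\kappa_i$, and the two minima are attained by the same users.*

*(ii) Let $n\ge3$, and let $\pi$ be any permutation of $\{2,\dots,n\}$. There is a network with $r(\boldsymbol w)<\beta=1$ and all $m_i=1$ such that*

$$
\theta_1<\theta_2<\dots<\theta_n\qquad\text{and}\qquad\kappa_1>\kappa_{\pi(2)}>\dots>\kappa_{\pi(n)}.
$$

The reason is that a country which has abandoned a currency no longer responds to its decline. Paths through that country still count toward centrality, but they transmit no further pressure.

**Example:** Let $n=3$, $\beta=1$ and $m_i=1$, with links $w_{13}=3/2$, $w_{31}=1/2$ and $w_{23}=2/3$. Then $\kappa=(10,5,6)$ and $\theta=(0.1,0.4,0.5)$. With $f=(1,0.7,0.65)$, we have $\ell_2=0.3$ and $\ell_3=0.4$. The unique equilibrium is

$$
x_1^*=(1,0,0),\qquad x_2^*=\big(\tfrac{11}{12},\tfrac1{12},0\big),\qquad x_3^*=\big(\tfrac{53}{60},\tfrac1{12},\tfrac1{30}\big).
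$$

User 3 is more central than user 2. Yet it uses more currencies and has a lower Gini coefficient, $17/30$ against $11/18$.

### 4.4 Network integration

Kikuchi and Pham relate integration to the number of currencies through entry deterrence. The decomposition shows that users alone produce an effect in the same direction.

**Corollary 1.** *Suppose that users have a common ranking, and fix liquidity, volumes and $\beta>0$. If $\boldsymbol w'\ge\boldsymbol w$ entrywise, then for every $i$ the allocation $x_i^*(\boldsymbol w')$ is at least as concentrated as $x_i^*(\boldsymbol w)$ and uses a subset of its currencies.*

## 5 Home bias and the return to liquidity

The feedback mechanism of Kikuchi and Pham relies on liquidity raising usage. Given $\beta>r(\boldsymbol w)$, usage is indeed nondecreasing in own liquidity with two currencies, by (3) and (4), and with common liquidity, by Proposition 4. We now allow arbitrary liquidities $f_{ip}$, so that the sets of currencies used by different countries may overlap without being nested.

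Let $\bar w=\max_i\sum_jw_{ij}$. If $\beta>\bar w$, equilibrium is unique because $\bar w\ge r(\boldsymbol w)$.

**Definition 3.** Let $\mu\ge1$. A *$\mu$-balanced improvement* of currency $p$ raises each $f_{ip}$ by some $\Delta_i>0$, where $\Delta_i\le\mu\Delta_j$ for all $i,j$, and leaves other liquidities unchanged.

The case $\mu=1$ is an equal gain for all users. A larger $\mu$ allows home users to gain more from their issuer's commitment.

**Proposition 6.** *Let $\mu\ge1$ and $b(\mu)=(1+\sqrt{1+\mu})/2$.*

*(i) Suppose that $\beta\ge b(\mu)\bar w$. For any $T$, volumes and initial liquidities, a $\mu$-balanced improvement of a currency weakly raises its usage by every user.*

*(ii) For every $T\ge3$ and every ratio $\beta/\bar w\in(1,b(\mu))$, there is an economy with that ratio in which a $\mu$-balanced improvement of a currency strictly lowers its total usage.*

The threshold is the same for every $T\ge3$. For equal gains it is $(1+\sqrt2)/2\approx1.207$. The following example shows what can happen below it.

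**Example:** Let $\beta=1$, and give each link weight $0.9$. Users 1 and 2 pay each other and use currencies 1 and 2. User 3 pays user 1 and uses currencies 2 and 3. Twenty further users pay user 3 and use currencies 1 and 3. The Appendix gives liquidities that support this pattern.

Raise the liquidity of currency 1 by a small $\varepsilon$ for everyone. Users 1 and 2 each move $5\varepsilon$ from currency 2 to currency 1. User 3 follows them out of currency 2, but it does not use currency 1, so it moves $2.25\varepsilon$ into currency 3. For the other twenty users, this outweighs the direct gain, and each moves $0.5125\varepsilon$ from currency 1 to currency 3. Total usage of currency 1 falls by $0.25\varepsilon$. Its issuer would reject the improvement even if it were free.

## 6 Conclusion

When countries agree on the ranking of currencies, their best equilibrium is built from two-currency games, and the top two currencies decide uniqueness. With common liquidity, this equilibrium has nested currency areas, ordered by an index computed from trade volumes, link weights and risk. When rankings differ and links are strong, liquidity provision can drive users toward a third currency.

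We have held commitments fixed. For common liquidity and $\beta>r(\boldsymbol w)$, formula (10) gives the demand that issuers face after any commitments. We have not solved their sequential game under this demand.

## Appendix: Proofs

**Proof of Lemma 1.** (i) Since $0\le\Phi_g(0)$, (4) gives $\bar d(g)\ge0$. Raising $g$ or $\boldsymbol w$ raises the map (3) at the nonnegative point $\bar d(g)$, so monotonicity also follows from (4). If $d$ is a fixed point, the triangle inequality gives $|d|\le\Phi_g(|d|)$. Hence $|d|\le\bar d(g)$.

(ii) Write $\bar d=\bar d(g)$ and $S=\{i:\bar d_i<m_i\}$. Suppose that $S$ is nonempty and $r(\boldsymbol w_S)\ge\beta$. By the Perron-Frobenius theorem, there is a nonzero $v\ge0$, supported on $S$, with $(\boldsymbol wv)_i\ge\beta v_i$ for $i\in S$. For small $\varepsilon>0$, the vector $z=\bar d+\varepsilon v$ lies in the box.

For $i\in S$, we have $\beta\bar d_i=g_i+(\boldsymbol w\bar d)_i$, so $\Phi_g(z)_i\ge z_i$. For $i\notin S$, we have $\Phi_g(z)_i=m_i=z_i$. By (4), $z\le\bar d$, a contradiction. ∎

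**Proof of Lemma 2.** (i) Let $v=\Pi_m(y)$, so that $v_q=(y_q-\lambda)_+$. If $y_p>\lambda$, then $(v_q-v_p)_+=(y_q-y_p)_+$ for every $q$. Hence $L_p(y)=L_p(v)\le m-v_p<m$. If $y_p\le\lambda$, then $v_p=0$ and $L_p(v)=m=\sum_q(y_q-\lambda)_+\le L_p(y)$.

(ii) Put $v_{T+1}=0$. Then $L_{t+1}(v)-L_t(v)=t(v_t-v_{t+1})$ for $1\le t\le T$, which gives the first identity. Let $a_t=(v_1+\dots+v_t)/t$. Then $a_T=m/T$ and $a_{t-1}-a_t=L_t(v)/(t(t-1))$ for $t\ge2$. Summing over $t>s$ gives the second identity. ∎

**Proof of Proposition 1.** Start from $x_i^{(0)}=(m_i,0,\dots,0)$, and let $x^{(k+1)}$ be the profile of best responses to $x^{(k)}$. Nonnegative combinations and projections of sorted vectors are sorted, so every $x_i^{(k)}$ is sorted. By (5) and additivity on sorted vectors,

$$
L_t(x_i^{(k+1)})=\min\Big\{m_i,\ \frac1\beta\Big(g_i^t+\sum_jw_{ij}L_t(x_j^{(k)})\Big)\Big\}.
$$

For $t\ge2$, this is the iteration of $\Phi_{g^t}$ from the top of the box. The iterates decrease and stay above every fixed point. By continuity, they converge to $\bar d(g^t)$. Also, $L_1(x_i^{(k)})=0$ for all $k$.

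By (6), $x^{(k)}$ converges to (7). The limit is sorted and has the stated shortfalls. It is an equilibrium because best responses are continuous. Finally, any allocation $v$ with total $m$ has $v_t>0$ exactly when $L_t(v)<m$, and satisfies $\sum_{p,q}|v_p-v_q|=2\sum_{t\in E}L_t(v)$. ∎

**Proof of Proposition 2.** Let $x$ be an equilibrium. By (2), (5) and subadditivity, for every $p$,

$$
L_p(x_i)\le\min\Big\{m_i,\ \frac1\beta\Big(g_i^p+\sum_jw_{ij}L_p(x_j)\Big)\Big\}.
$$

The common ranking gives $g^p\le g^t$ for $p\le t$. Hence (4) and Lemma 1 imply

$$
L_p(x_i)\le\bar d_i(g^p)\le\bar d_i(g^t)\qquad\text{for }p\le t.\tag{11}
$$

Let $\tilde x_i$ be the sorted rearrangement of $x_i$, and fix $t\ge2$. Among currencies $1,\dots,t$, some $p$ has $x_{ip}\le\tilde x_{it}$. Therefore

$$
L_t(\tilde x_i)\le L_p(x_i)\le\bar d_i(g^t)=L_t(x_i^*).
$$

By the second identity in (6), $x_i^*$ is at least as concentrated as $x_i$.

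For the costs, we claim that

$$
V_i(x)\ge V_i(\tilde x)\ge V_i(\tilde x_i,x_{-i}^*)\ge V_i(x^*).
$$

Sorting preserves $\|x_i\|$. By the rearrangement inequality, it weakly raises $x_i\cdot x_j$ and $f_i\cdot x_i$. This gives the first inequality. For the second, summation by parts yields

$$
\tilde x_i\cdot(x_j^*-\tilde x_j)=\sum_{s=1}^{T-1}(\tilde x_{is}-\tilde x_{i,s+1})\sum_{p\le s}(x_{jp}^*-\tilde x_{jp})\ge0.
$$

The third holds because $x_i^*$ is a best response to $x_{-i}^*$. ∎

**Proof of Proposition 3.** (i) By (11), $D(x_i)\le x_{i1}-x_{i2}\le L_2(x_i)\le\bar d_i(g^2)$.

For the lower bound, we first show that $v=\Pi_m(y)$ satisfies

$$
D(v)\ge\max\{-m,\min\{m,D(y)\}\}.\tag{12}
$$

Let $q$ maximize $y_q$ over $q\ne1$. It also maximizes $v_q$ over $q\ne1$. If $y_1\ge y_q$, then $D(y)=L_q(y)$ and $D(v)=L_q(v)$, so (12) follows from (5). If $y_1<y_q$, then $v_q-v_1\le\min\{m,y_q-y_1\}$, which again gives (12).

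The function $D$ is superadditive and positively homogeneous, and $D(f_i)=g_i^2$. By (2) and (12), the vector $u$ with entries $u_i=D(x_i)$ satisfies $u\ge\Phi_{g^2}(u)$. Now apply (4).

(ii) Define $x_i$ by

$$
x_{i1}+x_{i2}=x_{i1}^*+x_{i2}^*,\qquad x_{i1}-x_{i2}=d_i,\qquad x_{ip}=x_{ip}^*\quad(p\ge3).
$$

By Lemma 1, $|d_i|\le\bar d_i(g^2)=x_{i1}^*-x_{i2}^*$. Thus the first two entries of $x_i$ are at least $x_{i2}^*$. It follows that $x_i$ is an allocation with $D(x_i)=d_i$.

Let $y_i$ and $y_i^*$ be the vectors in (2) for $x$ and $x^*$. They agree in coordinates $p\ge3$ and in the sum of the first two coordinates. Moreover,

$$
|y_{i1}-y_{i2}|=\frac1\beta\big|g_i^2+(\boldsymbol wd)_i\big|\le y_{i1}^*-y_{i2}^*.
$$

Hence $y_i$ is sorted up to an exchange of its first two entries, and $L_t(y_i)=L_t(y_i^*)$ for $t\ge3$.

Let $v=\Pi_{m_i}(y_i)$. By (5), $L_t(v)=L_t(x_i^*)$ for $t\ge3$. Applying (6), after exchanging the first two entries if needed, gives $v_p=x_{ip}^*$ for $p\ge3$. Again by (5),

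$$
v_1-v_2=L_2(v)-L_1(v)=\min\{m_i,(y_{i1}-y_{i2})_+\}-\min\{m_i,(y_{i2}-y_{i1})_+\}.
$$

The right side is $\Phi_{g^2}(d)_i=d_i$. Thus $v=x_i$, and $x$ is an equilibrium.

(iii) By (ii), distinct fixed points give distinct equilibria. Conversely, suppose that $\Phi_{g^2}$ has one fixed point $d$, and let $S=\{i:d_i<m_i\}$. By (i), every user outside $S$ has lead $m_i$ in every equilibrium, so it uses only currency 1.

For two equilibria, the distances $a_i=\|x_i-x_i'\|$ therefore vanish outside $S$ and satisfy $\beta a_S\le\boldsymbol w_Sa_S$. By Lemma 1, $S$ is empty or admissible. Iterating the inequality gives $a=0$. ∎

**Proof of Proposition 4.** (i) For $\ell\ge0$, write $\phi_i(\ell)=\bar d_i(\ell\mathbf1)$ and $h_i=m_i-\phi_i(\ell)$. Since $\phi\ge0$, (3) gives

$$
\beta h_i=\big(\rho_i-\ell+(\boldsymbol wh)_i\big)_+.
$$

For admissible $S$, it follows that $(\beta\mathbb I-\boldsymbol w_S)h_S\ge\rho_S-\ell\mathbf1$. Since $A^S\ge0$, we get $\beta h_S\ge A^S(\rho_S-\ell\mathbf1)$. Equality holds for $S=\{j:h_j>0\}$, which is admissible whenever it is nonempty, by Lemma 1. Therefore

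$$
\beta\big(m_i-\phi_i(\ell)\big)=\max_{S\ni i,\ S\text{ admissible}}\Big(\sum_{j\in S}A_{ij}^S\rho_j-\ell\kappa_i^S\Big)_+.\tag{13}
$$

Thus $\phi_i(\ell)<m_i$ if and only if $\ell<\theta_i$. Proposition 1 now gives the first claim. Each ratio in (9) is an average of resistances, and $S=\{i\}$ gives $\rho_i$. Hence $\max_i\theta_i=\max_j\rho_j$.

(ii) Now $N$ is admissible and $(A^N\rho)_i=\beta m_i$, so $\theta_i\ge\beta m_i/\kappa_i^N>0$. Uniqueness gives $\phi(0)=0$, and (13) shows that $\phi$ is continuous.

Put $\tau_0=0$. For $\ell\in(\tau_{k-1},\tau_k)$, the set $\{j:h_j>0\}$ is $S_k$. By the equality case above, $\phi_i$ has slope $\kappa_i^{S_k}/\beta$ on this interval. For $\ell\ge\tau_K$, it equals $m_i$. With $\alpha_{ik}=(\kappa_i^{S_k}-\kappa_i^{S_{k+1}})/\beta$, we obtain

$$
\phi_i(\ell)=\sum_k\alpha_{ik}\min\{\ell,\tau_k\},\qquad\sum_k\alpha_{ik}\tau_k=m_i.
$$

We have $\alpha_{ik}\ge0$, because $\kappa_i^S$ sums nonnegative weights over walks from $i$ within $S$.

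The vector $\sum_k\alpha_{ik}\Pi_{\tau_k}(f)$ is therefore a sorted allocation with total $m_i$. By (5) and additivity, its shortfalls are $\phi_i(\ell_t)$. By (6), it equals $x_i^*$.

Formula (10) is unaffected by relabeling currencies, so it holds for unsorted $f$ as well. Raising coordinate $p$ of $f$ weakly raises the threshold $\lambda$ in each $\Pi_{\tau_k}(f)$. All other entries of that projection weakly fall, so entry $p$ weakly rises. ∎

**Proof of Proposition 5.** (i) By the preceding proof, $\phi_i(\tau_1)=\tau_1\kappa_i/\beta\le m_i$, with equality exactly when $\theta_i=\tau_1$.

(ii) Fix $\frac12\ge b_2>\dots>b_n=0$. Choose $a_{\pi(2)}>\dots>a_{\pi(n)}$ in $(\frac13,\frac23)$, so close to $\frac12$ that $t_i=(1-a_i)/(1+b_i)$ is strictly increasing in $i$. For $0<c<1/a_n$, set

$$
w_{1n}=c,\qquad w_{i1}=a_i-b_ia_n>0,\qquad w_{in}=b_i\qquad(i\ge2),
$$

and let all other weights be zero. The only cycle joins users 1 and $n$, so $r(\boldsymbol w)=\sqrt{ca_n}<1$. Solving $\kappa=\mathbf1+\boldsymbol w\kappa$ gives

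$$
\kappa_1=\frac{1+c}{1-ca_n},\qquad\kappa_i=1+b_i+a_i\kappa_1\quad(i\ge2).
$$

As $c$ approaches $1/a_n$, $\kappa_1$ grows without bound. For $c$ close enough, the centralities have the required order, and (i) gives $\theta_1=1/\kappa_1<t_2$.

For $\ell\in[\theta_1,t_n]$, we have $\phi_1(\ell)=1$. Then (3) gives $\phi_n(\ell)=\ell+a_n$ and $\phi_i(\ell)=\min\{1,(1+b_i)\ell+a_i\}$ for $i\ge2$. Hence $\theta_i=t_i$ for $i\ge2$. ∎

**Proof of Corollary 1.** By Lemma 1, every $z_i^t$ is nondecreasing in $\boldsymbol w$. Apply Proposition 1 and the second identity in (6). ∎

**Proof of Proposition 6.** Label the improved currency 1, and let $\mathbf u=(1,0,\dots,0)$. Put $\delta=\bar w/\beta<1$ and $R=\mu/(1-\delta)$. Direct calculation shows that

$$
\beta\ge b(\mu)\bar w\iff\delta^2R/4\le1.\tag{14}
$$

(i) *Step 1: Reduction to slopes.* The improvement is reached along a path $f_i(\varepsilon)=f_i+\varepsilon\beta\gamma_i\mathbf u$ with $\varepsilon\ge0$ and $\gamma_i\in[1,\mu]$.

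For nonempty $B\subseteq E$, let $P_B$ subtract the mean over $B$ from the entries in $B$ and set the other entries to zero. This is an orthogonal projection. If user $i$ uses exactly the currencies in $B_i$, then (2) implies

$$
x_i=\frac{m_i}{|B_i|}\mathbf1_{B_i}+P_{B_i}y_i.
$$

For a fixed list $(B_i)$, the right side is a contraction in $x$ for the norm $\max_i\|x_i\|$. Its unique fixed point is affine in $\varepsilon$, with slopes $v_i\in\mathbb R^T$ that solve

$$
v_i=P_{B_i}\Big(\gamma_i\mathbf u+\frac1\beta\sum_jw_{ij}v_j\Big).\tag{15}
$$

The equilibrium is continuous in $\varepsilon$ and always equals one of these finitely many affine functions. It is therefore piecewise affine, and it suffices to show that $v_{i1}\ge0$ for every list $(B_i)$.

*Step 2: A candidate invariant set.* Let $\mathcal K$ be the set of $v\in\mathbb R^T$ such that

- (a) $v_1-v_q\le R$ for all $q\ne1$;
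- (b) $v_q-v_1\le\delta R/4$ for all $q\ne1$;
- (c) $\sum_{t\in C}(v_q-v_t)\le|C|R/4$ whenever $q\in C\subseteq E\setminus\{1\}$.

This set is closed and convex, and it contains zero. If all users' vectors lie in $\mathcal K$, the argument $y$ of $P_{B_i}$ in (15) lies in $\gamma_i\mathbf u+\delta\mathcal K$. By (14), for $q\in C\subseteq E\setminus\{1\}$,

$$
0\le1-\frac{\delta^2R}4\le y_1-y_q\le\mu+\delta R=R,\qquad\sum_{t\in C}(y_q-y_t)\le|C|\frac{\delta R}4.\tag{16}
$$

*Step 3: Invariance.* Let $y$ satisfy (16), and let $v=P_By$ for any nonempty $B$. We show that $v\in\mathcal K$ and $v_1\ge0$.

Since $y_1$ is a largest entry of $y$, we have $v_1\ge0$. The entries of $v$ on $B$ sum to zero, so zero lies between their minimum and maximum. The range of $v$ is thus at most that of $y$, which proves (a).

For $q\in B\setminus\{1\}$, the mean of $y$ over $B$ is at least its mean over $B\setminus\{1\}$. By (16),

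$$
v_q\le\delta R/4.\tag{17}
$$

This also holds for $q\notin B$. Together with $v_1\ge0$, it proves (b).

For (c), first suppose that $q\in B$. By (16), the terms with $t\in C\cap B$ sum to at most $|C\cap B|R/4$. Each remaining term equals $v_q$, which is at most $R/4$ by (17).

Now suppose that $q\notin B$, so that $v_q=0$. Let $C^-=\{t\in C:v_t<0\}\subseteq B$, $c=|C^-|$ and $a=-\sum_{t\in C^-}v_t$. The sum in (c) is at most $a$, and $|C|\ge c+1$. It suffices to show that $a\le(c+1)R/4$, and we may assume that $c\ge1$.

If some $s\in B\setminus\{1\}$ has $v_s\ge0$, then (16) gives

$$
a\le\sum_{t\in C^-\cup\{s\}}(y_s-y_t)\le(c+1)R/4.
$$

Otherwise all entries of $v$ except the first are nonpositive. Since the entries sum to zero, $v_1\ge a$. Averaging (a) over $C^-$ gives $v_1+a/c\le R$. Therefore

$$
a\le\frac{cR}{c+1}\le\frac{(c+1)R}4.
$$

*Step 4: Conclusion.* Iterate the contraction (15) from zero. By Steps 2 and 3, every user's vector stays in $\mathcal K$ and has a nonnegative first entry. The same holds in the limit, which proves (i).

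(ii) Let $\beta=1$, $m_i=1$ and $n\ge4$, and let $1/\delta$ be the given ratio. By (14), $\delta^2R/4>1$. The links are $w_{12}=w_{21}=w_{31}=\delta$ and $w_{i3}=\delta$ for $i\ge4$. Put

$$
B_1=B_2=\{1,2\},\qquad B_3=\{2,3\},\qquad B_i=\{1,3\}\quad(i\ge4).
$$

Let $x_i=\frac12\mathbf1_{B_i}$, and choose the positive liquidities $f_i=\mathbf1+2\,\mathbf1_{B_i}-\sum_jw_{ij}x_j$. Then $y_i$ equals 3 on $B_i$ and 1 elsewhere. Hence $x$ is the equilibrium, with threshold $\lambda=5/2$ for every user. By continuity, the sets $B_i$ are unchanged for small $\varepsilon$.

Take $\gamma_1=\gamma_2=\mu$ and $\gamma_i=1$ for $i\ge3$. In the first three coordinates, the solution of (15) is

$$
v_1=v_2=\frac R2(1,-1,0),\qquad v_3=\frac{\delta R}4(0,-1,1),\qquad v_i=\frac12\Big(1-\frac{\delta^2R}4\Big)(1,0,-1)\quad(i\ge4),
$$

and all other coordinates are zero. Total usage of currency 1 has slope

$$
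R-\frac{n-3}2\Big(\frac{\delta^2R}4-1\Big),
$$

which is negative for large $n$. ∎
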